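\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Clustered Federated Learning based on Anchored Pairwise Fusion:\\ Tight Dependence on the Number of Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the communication cost of clustered federated learning (FL) with a nonconvex pairwise fusion penalty when only $S$ of the $m$ devices take part in each round. The convergence theorem of Yu, Liu, Wang and Sun needs order $\kappa Tm/S$ rounds to reach a stationarity residual $\varepsilon$. Here $T\asymp L\Delta/\varepsilon^2$ is the iteration count of centralized proximal gradient descent, and $\kappa$ is the curvature of the smoothed penalty relative to that of the losses. A known block-coordinate method lowers this to $Tm/S$. We show that the factor $m/S$ can also be reduced, with no assumption on the cluster structure or on the similarity of the losses. In our method, anchored fusion, each device solves a fusion problem with a few randomly drawn devices and catches up on missed steps from a log kept by the server. This lengthens the downloads, and gives $\mathcal O(T(1+\min\{m,\sqrt{\kappa m},\lambda^2m/\varepsilon^2\}/S))$ rounds plus one pass over the devices, where $\lambda$ is the penalty level. For the unsmoothed penalty at a fixed accuracy per device, only that pass depends on $m$. We also prove that the factor $1+\min\{m,\sqrt{\kappa m}\}/S$ is optimal as $\varepsilon\to0$ among zero-respecting protocols, even with unlimited local computation and message length.
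\end{abstract}

\section{Introduction}
Federated learning (FL) trains models on data that remain on users' devices \cite{McMahan}. When the data are heterogeneous, one shared model may serve many users poorly. Clustered FL therefore fits one model to each group of similar devices \cite{Sattler,Ghosh}. Yu et al.\ \cite{Yu} showed that the groups and their number can be learned together with the models, by applying the smoothly clipped absolute deviation (SCAD) penalty \cite{FanLi} to all pairwise differences of parameters. Their algorithm, fusion penalized federated clustering (FPFC), applies ADMM to a smoothed version of this objective.

The main convergence result for FPFC \cite[Theorem 2]{Yu} bounds the mean squared gradient residual after $K$ rounds by $C_1\Delta/K$, where $\Delta$ bounds the initial gap. The constant $C_1$ is at least of order $(L+\lambda/\xi)/\hat p$, where $L$ is a smoothness constant, $\lambda$ the penalty level, $\xi$ the smoothing radius and $\hat p$ the smallest participation probability. The term $\lambda/\xi$ can be removed by a known proximal method \cite{Latafat}. The factor $1/\hat p$ remains. It equals $m/S$ when $S$ of $m$ devices are sampled, and it looks unavoidable, since every device has its own parameter and must take its own gradient steps.

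Our starting point is that a device need not report each of its steps. The penalty acts on a device through an average over all the others, and that average can be sampled. The difficulty is that the penalty is stiff, or not differentiable, exactly where devices fuse, so a sampled gradient step would have to be very short. We sample the proximal step instead. Our contributions are as follows.

\begin{itemize}
\item We introduce an \emph{anchor step}, in which each device solves a fusion problem involving only itself and $N$ random devices. Its expected error is $\mathcal O(\lambda^2/(NL))$ per device, without any smoothing. For the smoothed penalty, centering makes $N=\mathcal O(\kappa)$ anchors enough for a constant fraction of the optimal decrease, where $\kappa=\max\{1,\lambda/(\xi L)\}$. Neither bound involves $m$ or the dimension.
\item Under the assumptions of \cite[Theorem 2]{Yu}, we replace $C_1\gtrsim\kappa Lm/S$ by
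\[
\mathcal O\big(L(1+\min\{m,\sqrt{\kappa m}\}/S)\big),
\]
at the cost of one additional pass over the devices and longer downloads. For fixed $\xi>0$, the dependence on $m$ falls from linear to square root.
\item For every $\xi\ge0$, including the original SCAD penalty, we reach a fixed accuracy per device in a number of rounds that is independent of $m$, apart from that pass.
\item We prove a lower bound that matches the displayed constant in $m$, $S$ and $\kappa$ simultaneously.
\end{itemize}

Section 2 reviews earlier work and Section 3 states the problem. Section 4 describes the method, Section 5 gives the upper and lower bounds, and Section 6 compares costs. Section 7 concludes.

\section{Related work}
Two lines of research bear on our results: complexity under device sampling, and algorithms for pairwise penalties.

\subsection{Federated learning with partial participation}
For a single shared model, recursive variance reduction needs $\mathcal O(m+\sqrt m L\Delta/\varepsilon^2)$ component gradients \cite{Spider,ZeroSARAH}. Peng et al.\ \cite{Peng} recently proved that this is optimal even for individually smooth components. These upper bounds give no gain when every device has its own parameter. Written as an average over the stacked variable, the sum of the losses has mean-square smoothness constant $\sqrt m L$, which restores the factor $m$. Hanzely et al.\ \cite{Hanzely} determined the complexity of personalized FL with convex losses and a quadratic penalty toward the mean. That penalty couples the devices through one vector and does not cluster them.

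Our tracking recursion is the ZeroSARAH estimator \cite{ZeroSARAH}, applied to the pairwise forces, with a momentum weight chosen as in \cite{STORM} when the accuracy is moderate. Our lower bound uses the chain method of Carmon et al.\ \cite{Carmon} and a model of unlimited local computation in the spirit of \cite{Arjevani}. Spreading each link of a chain over many components is also the idea behind \cite{Peng}.

\subsection{Optimization with pairwise fusion penalties}
ADMM is the usual solver for convex \cite{Hallac} and concave \cite{MaHuang} fusion. For a weakly convex function composed with a linear map, variable smoothing takes $\mathcal O(\varepsilon^{-3})$ iterations \cite{Bohm}. ADMM with a fixed penalty takes $\mathcal O(\varepsilon^{-2})$ iterations under a subtransversality condition, with a constant that depends on the trajectory \cite{LinADMM}. Oracle lower bounds for related composite problems appear in \cite{LiuLinXu}. None of these three works samples devices. The strongest earlier guarantee that we know of in our setting follows from the block-coordinate method of Latafat et al.\ \cite{Latafat}, which we recall in Section \ref{sec:bc}.

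Sampling pairwise interactions is the principle of random batch methods \cite{Jin}, which have variance-reduced versions \cite{Pareschi,Zhao}. Those works aim to simulate particle dynamics. Evolving a particle against a stored sequence of other particles is used in mean-field sampling and optimization \cite{Das,Tankala}. Our analysis uses replace-one stability \cite{Bousquet}, which has been applied to minibatch proximal steps for a single shared model \cite{WangSrebro,Implicit}. In our problem each sample brings its own decision variable, and we must control the penalty between two devices that are both outside the sample.

\textbf{Notations.} We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ for the Euclidean norm. For $u=(u_1,\dots,u_m)\in\R^{md}$ we put $|u|^2=\|u\|^2/m$. Constants hidden by $\mathcal O$, $\gtrsim$ and $\asymp$ are universal.

\section{Clustered federated learning with a fusion penalty}
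Device $i\in[m]$ holds a loss $f_i:\R^d\to\R$. Fix $\lambda>0$ and $a>2$, and put $\gamma=1/(a-1)$. The SCAD penalty $g_0$ is given on $[0,\infty)$ by $g_0(0)=0$ and $g_0'(t)=\min\{\lambda,\gamma(a\lambda-t)_+\}$. For $0<\xi<\lambda$, the smoothed penalty $g_\xi$ of \cite{Yu} equals $\lambda t^2/(2\xi)+\xi\lambda/2$ for $t\le\xi$ and $g_0(t)$ otherwise. We treat all $\xi\in[0,\lambda)$ together. With $\phi(u)=g_\xi(\|u\|)$, the objective is
\begin{equation}\label{eq:obj}
F_\xi(\omega)=f(\omega)+\Pi(\omega),\qquad f(\omega)=\sum_{i=1}^m f_i(\omega_i),\qquad \Pi(\omega)=\frac1{2m}\sum_{i,j=1}^m\phi(\omega_i-\omega_j).
\end{equation}
Let $L_f$ be a Lipschitz constant of the gradients $\nabla f_i$, and define
\[
L=\max\{L_f,\gamma\},\qquad L_g=\lambda/\xi,\qquad \kappa=\max\{1,L_g/L\},
\]
with $L_g=\kappa=\infty$ when $\xi=0$. The upper bounds rest on the following properties of the penalty.

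\begin{proposition}\label{pro:pen}
The function $\phi$ is even and $\lambda$-Lipschitz, and both $\phi+\frac\gamma2\|\cdot\|^2$ and $\Pi+\frac\gamma2\|\cdot\|^2$ are convex. If $\xi>0$, then $\nabla\phi$ is $L_g$-Lipschitz and
\begin{equation}\label{eq:coco}
\frac{\|\nabla\phi(u')-\nabla\phi(u)\|^2}{8L_g}\le\phi(u')-\phi(u)-\ip{\nabla\phi(u)}{u'-u}+\gamma\|u'-u\|^2 .
\end{equation}
\end{proposition}

All functions below are convex up to a quadratic, so the rules of convex subdifferential calculus apply. In particular, $\partial F_\xi(\omega)$ consists of the vectors with blocks
\begin{equation}\label{eq:subdiff}
\nabla f_i(\omega_i)+\frac1m\sum_{j=1}^m v_{ij},\qquad v_{ij}=-v_{ji}\in\partial\phi(\omega_i-\omega_j).
\end{equation}
We measure stationarity by $\res(\omega)=\operatorname{dist}(0,\partial F_\xi(\omega))$. The starting point $\omega^0$ is known to all parties, and $\Delta$ is an upper bound on $F_\xi(\omega^0)-\inf F_\xi$. Since $0\le g_\xi-g_0\le\xi\lambda/2$, one may take the quantity $F_0(\omega^0)-\inf F_0+m\xi\lambda/4$ used in \cite[Theorem 2]{Yu}.

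\section{Anchored fusion}
We first recall the best earlier method, and then describe ours.

\subsection{Block-coordinate proximal gradient}\label{sec:bc}
The proximal gradient map of \eqref{eq:obj} is
\begin{equation}\label{eq:prox}
\mathcal P(x)=\arg\min_y\big\{f(x)+\ip{\nabla f(x)}{y-x}+2L\|y-x\|^2+\Pi(y)\big\}.
\end{equation}
This problem is $3L$-strongly convex, and its optimality condition gives
\begin{equation}\label{eq:res}
\res(\mathcal P(x))\le 5L\|\mathcal P(x)-x\|.
\end{equation}
The method of \cite{Latafat} first collects all gradients at $x^0=\omega^0$. In round $k$ the server computes $y^k=\mathcal P(x^k)$. Each active device sets $x_i^{k+1}=y_i^k$ and returns its gradient there, while the other blocks stay unchanged. The output is $y^k$ for a uniformly random $k\in\{0,\dots,K-1\}$. No smoothing is needed. However, as in FPFC, a device makes one proximal step per activation, so the slowest device makes one step in $1/\hat p$ rounds on average.

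\subsection{Anchored fusion}
In a \emph{draw} of size $N$, the server obtains $N$ independent uniform indices from $[m]$, each belonging to a device that is active when it is drawn. A draw may last several rounds. A \emph{sweep} lasts until every device has been active once.

Let $\omega$ be the current iterate. The method uses centering vectors $c_{ij}=-c_{ji}$, and device $i$ keeps an estimate $h_i$ of $\bar c_i=\frac1m\sum_jc_{ij}$. There are two modes. In the \emph{plain mode}, $c_{ij}=0$ and $h_i=0$. In the \emph{tracking mode}, which requires $\xi>0$, we take $c_{ij}=\nabla\phi(\omega_i-\omega_j)$. In both modes we put
\[
q_i=\nabla f_i(\omega_i)+h_i,\qquad B_{ij}(u)=\phi(\omega_i-\omega_j+u)-\phi(\omega_i-\omega_j)-\ip{c_{ij}}{u}.
\]
For a tuple $J=(j_0,\dots,j_N)$, let $y(J)=(y_0,\dots,y_N)$ minimize the \emph{anchor problem}
\begin{equation}\label{eq:anchor}
\hat Q_J(y)=\frac1{N+1}\sum_{k=0}^N\Big[\ip{q_{j_k}}{y_k}+2L\|y_k\|^2+\frac1{2N}\sum_{l\ne k}B_{j_kj_l}(y_k-y_l)\Big].
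\end{equation}
Repeated indices are treated as separate copies. The problem is strongly convex and needs no further access to the losses. Each device places itself in position $0$ next to the same $N$ anchors and keeps only $y_0$.

In the tracking mode, device $i$ also stores a past value $\tau_{ij}$ of each $c_{ij}$. Given a second draw $l_1,\dots,l_N$, it updates
\begin{equation}\label{eq:track}
h_i^{t+1}=(1-\beta)h_i^t+\frac\beta m\sum_{j=1}^m\tau_{ij}^t+\frac1N\sum_{k=1}^N\big[c^{t+1}_{il_k}-(1-\beta)c^t_{il_k}-\beta\tau^t_{il_k}\big].
\end{equation}
It then sets $\tau^{t+1}_{ij}=c^{t+1}_{ij}$ if $j\in\{l_1,\dots,l_N\}$, and $\tau^{t+1}_{ij}=\tau^t_{ij}$ otherwise. Algorithm \ref{alg} lists the steps.

\begin{algorithm}[htb]
\caption{Anchored Fusion}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\omega^0$; number of steps $T$; number of anchors $N$; the mode; weight $\beta$ if tracking.
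\STATE Set $\tau^0_{ij}=c^0_{ij}$ and $h_i^0=\bar c_i^0$. These vanish if all devices start from the same model.
\FOR{$t=0$ {\bfseries to} $T-1$}
\STATE 1: \textbf{[Anchors]} The server draws $j_1,\dots,j_N$. Each drawn device $j$ uploads $(\omega_j^t,q_j^t)$ to a log.
\STATE 2: \textbf{[Local update]} Each device $i$ sets $\omega_i^{t+1}=\omega_i^t+y_0(i,j_1,\dots,j_N)$.
\STATE 3: \textbf{[Tracking mode only]} The server draws $l_1,\dots,l_N$. Each drawn device $l$ uploads $(\omega_l^t,\omega_l^{t+1})$ to the log. Each device $i$ applies \eqref{eq:track} and updates its $\tau_{ij}$.
\ENDFOR
\STATE \textbf{[Sweep]} The server picks $t^*$ uniformly from $\{0,\dots,T-1\}$ and collects all pairs $(\omega_i^{t^*},\nabla f_i(\omega_i^{t^*}))$.
\STATE {\bfseries Output:} $\hat\omega=\mathcal P(\omega^{t^*})$.
\end{algorithmic}
\end{algorithm}

\begin{remark}({\bf Inactive devices})
The iterates of a device are determined by the log and its own loss. An inactive device therefore does nothing. When it is next asked to upload, it downloads the entries that it missed and performs the postponed updates. Only active devices ever compute or communicate.
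\end{remark}

\begin{remark}({\bf Computation and messages})\label{rem:cost}
Each device evaluates at most $T$ gradients of its loss, and each upload consists of two vectors. As in \cite{Latafat}, we take the proximal subproblems, here \eqref{eq:prox} and \eqref{eq:anchor}, to be solved exactly. The log holds $\mathcal O(TN)$ vectors. A download is thus longer than the single vector sent by FPFC, and it reveals the anchors' uploads to other devices.
\end{remark}

\section{Theoretical guarantees}
We establish the upper bound first and the lower bound afterwards. The proofs are in the appendices. We use Assumptions 1--3 of \cite{Yu}; their additional condition on the Hessians is not needed.

\begin{assumption}{(Smoothness)}\label{as:1}
Every $\nabla f_i$ is $L_f$-Lipschitz.
\end{assumption}
\begin{assumption}{(Boundedness)}\label{as:2}
$\inf F_0>-\infty$.
\end{assumption}
\begin{assumption}{(Participation)}\label{as:3}
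The active sets $\mathcal A_k\subseteq[m]$ are i.i.d., and $p_i=P(i\in\mathcal A_k)>0$ for all $i$. We write $\hat p=\min_ip_i$.
\end{assumption}

\begin{definition}{(Sampling rate)}\label{def:S}
If $\mathcal A_k$ is a uniformly random set of fixed size, let $S$ be that size. If devices participate independently, let $S=m\hat p$. For any other law, let $1/S=\max_{\mathcal A}\frac1m\sum_{j\in\mathcal A}p_j^{-1}$, where the maximum is over sets of positive probability.
\end{definition}

\begin{lemma}\label{lem:draw}(Cost of a draw)
Under Assumption \ref{as:3}, $S\le m\hat p$. In expectation, a draw of size $N$ takes at most $1+N/S$ rounds, and a sweep takes at most $1+(1+\log m)/\hat p$ rounds.
\end{lemma}

The next bound is the benchmark. It is a direct consequence of the descent argument in \cite[Lemma 2.5]{Latafat}, and we include the proof for completeness.

\begin{proposition}\label{pro:bc}
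Under Assumptions \ref{as:1}--\ref{as:3}, after one sweep and $K$ rounds, the output of the method of Section \ref{sec:bc} satisfies $\E\res^2\le17L\Delta/(\hat pK)$.
\end{proposition}

To analyze one step of Algorithm \ref{alg}, fix $\omega$ and $h$, and define
\[
Q(w)=\frac1m\sum_i\big[\ip{q_i}{w_i}+2L\|w_i\|^2\big]+\frac1{2m^2}\sum_{i,j}B_{ij}(w_i-w_j),\qquad V=-\E\min_y\hat Q_J(y),
\]
where $J$ is uniform on $[m]^{N+1}$. Let $u_i=y_0(i,j_1,\dots,j_N)$ be the random step, and let $e_i=h_i-\bar c_i$ be the tracking error. The following lemma is the core of the analysis.

\begin{lemma}\label{lem:anchor}(Quality of the anchor step)
We have $V\ge-\min Q\ge0$. In the plain mode,
\[
\E Q(u)\le-V+\frac{\lambda^2}{NL}.
\]
In the tracking mode with $N\ge80\kappa$,
\[
\E Q(u)\le-\frac34V,\qquad \E\frac1{m^2}\sum_{i,j}\|\nabla\phi(\omega_i+u_i-\omega_j-u_j)-c_{ij}\|^2\le17L_gV.
\]
\end{lemma}

The last bound is linear in $L_g$, whereas Lipschitz continuity alone would give a quadratic dependence. This is why only $\sqrt\kappa$ enters the final rate.

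\begin{lemma}\label{lem:descent}(Descent and residual)
Under Assumption \ref{as:1}, in both modes,
\[
\frac{F_\xi(\omega+u)-F_\xi(\omega)}m\le Q(u)+\frac{|e|^2}{6L},\qquad \frac{\res(\mathcal P(\omega))^2}m\le25LV+\frac{25}2|e|^2.
\]
\end{lemma}

\begin{lemma}\label{lem:track}(Tracking error)
Let $\kappa\le n\le m$, $N\ge80\sqrt{\kappa n}$ and $\beta=N/(N+n)$. Write $V_t$ and $e^t$ for the values of $V$ and $e$ at step $t$ of the tracking mode. Then
\[
\sum_{t<T}\E|e^t|^2\le3L\sum_{t<T}\E V_t+Z,\qquad\text{where } Z=\frac{8\lambda^2T}{n}\mathbf 1_{\{n<m\}}.
\]
\end{lemma}

These lemmas give our main result.

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold. Let $\xi\in[0,\lambda)$ and $\varepsilon>0$, and put
\[
T=1+\Big\lfloor\frac{500L\Delta}{\varepsilon^2}\Big\rfloor,\qquad n=\min\Big\{m,\Big\lceil\frac{880\,m\lambda^2}{\varepsilon^2}\Big\rceil\Big\},\qquad N_*=\min\{n,\sqrt{\kappa n}\}.
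\]
\begin{itemize}
\item[(a)] If $\kappa\le n$, run the tracking mode with $N=\lceil80\sqrt{\kappa n}\rceil$ and $\beta=N/(N+n)$.
\item[(b)] If $\kappa>n$ and $n<m$, run the plain mode with $N=n$.
\item[(c)] If $\kappa>n=m$, run the method of Section \ref{sec:bc} with $K=\lceil T/\hat p\rceil$.
\end{itemize}
Then the output satisfies $\E\res(\hat\omega)^2\le\varepsilon^2$, and the expected number of rounds is
\begin{equation}\label{eq:main}
\mathcal O\Big(\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\Big(1+\frac{N_*}{S}\Big)+\frac{\log(2m)}{\hat p}\Big).
\end{equation}
\end{theorem}

\begin{remark}({\bf Relation to the residuals of FPFC})
Theorem 2 of \cite{Yu} bounds three KKT residuals of a triple $(\omega,\theta,v)$. Take $\theta_{ij}=\hat\omega_i-\hat\omega_j$, and let $v$ attain $\res(\hat\omega)$ in \eqref{eq:subdiff}. Their gradient residual is then $\res(\hat\omega)$, and their feasibility residual is zero. The remaining residual has blocks $\theta_{ij}-\operatorname{prox}_{g_0(\|\cdot\|)}(\theta_{ij}+v_{ij})$. Since $\gamma<1$, such a block vanishes if $\xi=0$ or $\|\theta_{ij}\|>\xi$. If $t=\|\theta_{ij}\|\le\xi$, its norm is $t-(t+\lambda t/\xi-\lambda)_+\le\lambda\xi/(\lambda+\xi)$, which is the bound in \cite{Yu}. So Theorem \ref{thm:upper} controls all three residuals. With $\xi=0$ it gives an $\varepsilon$-stationary point of the original problem in the sense of \cite[Definition 2]{Yu}.
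\end{remark}

We now turn to the lower bound. For a set $U$ of coordinates, let $\R^U$ be the space of vectors supported on $U$. Let $\operatorname{cl}_i(U)$ be the smallest set $U'\supseteq U$ such that $\nabla f_i$ maps $\R^{U'}$ into itself. It exists because this property is preserved by intersections. It contains every coordinate that device $i$ can reach from $U$ by any number of gradient evaluations.

\begin{definition}{(Zero-respecting protocol)}
Let $U_0$ be the union of the supports of the $\omega_i^0$. In round $k$, at most $S$ devices upload, chosen by any rule. Let $U_k$ be the union of $U_{k-1}$ and the sets $\operatorname{cl}_i(U_{k-1})$ of these devices. A possibly randomized protocol is zero-respecting if, whenever it stops after $K$ rounds, each output $\hat\omega_i$ is supported on $\operatorname{cl}_i(U_K)$.
\end{definition}

This model limits neither computation nor message length. It contains FPFC and the methods of Theorem \ref{thm:upper}. Indeed, by orthogonal invariance and uniqueness, the solutions of \eqref{eq:prox} and \eqref{eq:anchor} have blocks in the span of their input vectors.

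\begin{theorem}\label{thm:lower}
Let $m\ge16$, $1\le S\le m$, $L_f\ge\gamma$ and $2\le\kappa\le\infty$. There is $\Delta_0=\Delta_0(m,\lambda,\xi,L)>0$ with the following property. For every $\Delta\in(0,\Delta_0]$ and all sufficiently small $\varepsilon>0$, there are a dimension $d$, losses satisfying Assumptions \ref{as:1} and \ref{as:2}, and a starting point with gap at most $\Delta$, on which every zero-respecting protocol with $\E\res(\hat\omega)^2\le\varepsilon^2$ uses at least
\[
c_0\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\min\{m,\sqrt{\kappa m}\}}{S}\Big)
\]
rounds in expectation. Here $c_0>0$ is a universal constant.
\end{theorem}

For $\varepsilon\le\lambda$ we have $n=m$ in Theorem \ref{thm:upper}, and the sweep is of lower order as $\varepsilon\to0$. Under uniform sampling, the two theorems therefore determine the best coefficient of $\Delta/\varepsilon^2$ up to a universal constant. Both theorems allow the devices to start from different models, as happens in the warmup scheme of \cite{Yu}, and the hard instance uses this freedom.

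\section{Performance comparison}
Our comparison concerns guarantees; we report no experiments. Table \ref{tab} lists the orders of the bounds under uniform sampling of $S$ devices.

\begin{table}[htb]
\centering
\caption{Cost of reaching $\E\res^2\le\varepsilon^2$, with $T\asymp1+L\Delta/\varepsilon^2$. Messages are counted in vectors. The single sweep and the distribution of $\omega^0$ are omitted.}\label{tab}
\begin{tabular}{lccc}
\toprule
& Rounds & Uploads & Downloads per device\\
\midrule
FPFC \cite[Theorem 2]{Yu} & $\kappa Tm/S$ & $\kappa Tm$ & $\kappa T$\\
Block-coordinate method \cite{Latafat} & $Tm/S$ & $Tm$ & $T$\\
Theorem \ref{thm:upper}(a), (b) & $T(1+N_*/S)$ & $TN_*$ & $TN_*$\\
Lower bound, $\varepsilon\to0$ & $T(1+N_*/S)$ & & \\
\bottomrule
\end{tabular}
\end{table}

\textbf{Smoothed penalty.} Fix $\xi>0$, as in \cite[Theorem 2]{Yu}, and suppose $m\ge\kappa$ and $S\le\sqrt{\kappa m}$. As $\varepsilon\to0$, the round bound is smaller than that of FPFC by a factor of order $\sqrt{\kappa m}$. It is smaller than that of the block-coordinate method by a factor of order $\sqrt{m/\kappa}$. For $\kappa\ge m$, Theorem \ref{thm:lower} shows that the block-coordinate method is optimal in this limit.

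\textbf{Original penalty.} The objective is a sum over devices, so for large populations it is natural to write $\Delta=m\bar\Delta$ and $\varepsilon=\sqrt m\,\delta$. Then $\delta$ is the root mean square residual per device. Assume $\delta^2\le L\bar\Delta$ and $\delta\le\lambda/2$. To treat the unsmoothed problem, \cite{Yu} requires $\xi<\lambda\varepsilon/(m\lambda-\varepsilon)$. The round bounds of FPFC (at best), the block-coordinate method and Theorem \ref{thm:upper} are then, respectively,
\[
\frac{m^{3/2}}S\,\frac{\lambda\bar\Delta}{\delta^3},\qquad
\frac mS\,\frac{L\bar\Delta}{\delta^2}+\frac mS\log(2m),\qquad
\frac{L\bar\Delta}{\delta^2}\Big(1+\frac{\lambda^2}{S\delta^2}\Big)+\frac mS\log(2m).
\]
In the last bound $m/S$ no longer multiplies the accuracy term. For fixed $\delta$ and $m\to\infty$, all but a bounded number of devices upload exactly once.

\section{Conclusion}
We have shown that the factor $m/S$ in the convergence theory of pairwise fusion can be reduced by sampling the proximal step and letting devices replay the steps that they missed. At high accuracy the factor becomes $1+\min\{m,\sqrt{\kappa m}\}/S$, which is optimal among zero-respecting protocols. At a fixed accuracy per device, the population size enters only through one sweep. The main limitation is the length and content of the downloads, and we do not know whether the same rates are possible with one vector per contact. We have also not proved optimality when $n<m$, or when all devices must start from the same model.

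\appendix
\numberwithin{equation}{section}
\part*{\Large Appendix}

\section{Details of the penalty and of the sampling}

\subsection{Proof of Proposition \ref{pro:pen}}
\begin{proof}
We have $0\le g_\xi'\le\lambda$, and $g_\xi'(t)+\gamma t$ is nondecreasing. Hence $\phi$ is $\lambda$-Lipschitz and $\psi=\phi+\frac\gamma2\|\cdot\|^2$ is convex. With $\bar\omega$ the mean of the $\omega_i$,
\[
\Pi(\omega)+\frac\gamma2\|\omega\|^2=\frac1{2m}\sum_{i,j}\psi(\omega_i-\omega_j)+\frac{\gamma m}2\|\bar\omega\|^2,
\]
which is convex.

Let $\xi>0$, and note that $\gamma<1<L_g$. The gradient $\nabla\phi$ is continuous. Away from three spheres, the Hessian has eigenvalues $g_\xi''(t)\in\{L_g,0,-\gamma\}$ and $g_\xi'(t)/t\in[0,L_g]$. So $\nabla\phi$ is $L_g$-Lipschitz and $\nabla\psi$ is $2L_g$-Lipschitz. The standard inequality for smooth convex functions gives
\[
\|\nabla\psi(u')-\nabla\psi(u)\|^2\le4L_g\Big[\phi(u')-\phi(u)-\ip{\nabla\phi(u)}{u'-u}+\frac\gamma2\|u'-u\|^2\Big].
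\]
Now \eqref{eq:coco} follows from $\|\nabla\phi(u')-\nabla\phi(u)\|^2\le2\|\nabla\psi(u')-\nabla\psi(u)\|^2+2\gamma^2\|u'-u\|^2$ and $\gamma\le L_g$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:draw}}
\begin{proof}
A uniformly random set of $s$ devices yields $s$ independent uniform indices as follows. Order the set at random, generate $s$ auxiliary independent uniform elements of $[m]$, and replace their $k$-th distinct value by the $k$-th device of the set. This preserves the law, because the distinct values of an i.i.d.\ uniform sequence, given its pattern of ties, form a uniformly random ordered set. In the first case of Definition \ref{def:S}, $\lceil N/S\rceil$ rounds therefore suffice.

In the second case, keep an active device $i$ with probability $\hat p/p_i$. Given its size, the kept set is uniform, so the same construction applies. Each round supplies $m$ independent trials with success probability $\hat p$, and $N$ successes take $N/\hat p$ trials on average.

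In the third case, select at most one active device per round, choosing $j\in\mathcal A_k$ with probability $S/(mp_j)$. These numbers sum to at most one. Every $j$ is then selected with unconditional probability $S/m$, so the draw takes $N/S$ rounds on average. Considering a set that contains the slowest device shows $S\le m\hat p$. In the first two cases equality holds.

Finally, a sweep lasts more than $k$ rounds with probability at most $\min\{1,m(1-\hat p)^k\}$. The sum over $k\ge0$ is at most $\lceil\log m/\hat p\rceil+1/\hat p$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:bc}}
\begin{proof}
Let $\mathcal E(x)$ be the optimal value in \eqref{eq:prox}, so that $\inf F_\xi\le\mathcal E(x)\le F_\xi(x)$. By smoothness,
\[
f_i(x_i^k)+\ip{\nabla f_i(x_i^k)}{y_i^k-x_i^k}+2L\|y_i^k-x_i^k\|^2\ge f_i(y_i^k)+\tfrac{3L}2\|y_i^k-x_i^k\|^2 .
\]
Using $y^k$ as a trial point for $\mathcal E(x^{k+1})$ thus gives $\mathcal E(x^{k+1})\le\mathcal E(x^k)-\frac{3L}2\sum_{i\in\mathcal A_k}\|y_i^k-x_i^k\|^2$. The set $\mathcal A_k$ is independent of $(x^k,y^k)$. Hence $\sum_{k<K}\E\|y^k-x^k\|^2\le2\Delta/(3L\hat p)$, and \eqref{eq:res} completes the proof.
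\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

\subsection{Proof of Lemma \ref{lem:anchor}}
\begin{proof}
We have $B_{ji}(-u)=B_{ij}(u)$, and each $B_{ij}+\frac\gamma2\|\cdot\|^2$ is convex. Also $\frac1N\sum_{k<l}\|y_k-y_l\|^2\le2\sum_k\|y_k\|^2$. Therefore $(N+1)\hat Q_J$ is strongly convex with modulus $4L-2\gamma\ge2L$. Its minimizer is unique, so permuting $J$ permutes $y(J)$. For uniform $J$ and $y=y(J)$, this gives
\begin{equation}\label{eq:V}
-V=\E\Big[\ip{q_{j_0}}{y_0}+2L\|y_0\|^2+\frac12B_{j_0j_1}(y_0-y_1)\Big].
\end{equation}
For fixed $w\in\R^{md}$ we have $\E\hat Q_J(w_{j_0},\dots,w_{j_N})=Q(w)$. Hence $-V\le\min Q\le Q(0)=0$.

Put $\sigma=\lambda$ in the plain mode, and $\sigma^2=\E\|\nabla B_{j_0j_1}(y_0-y_1)\|^2$ in the tracking mode.

\medskip\noindent{\bf Replacing one anchor.}
Obtain $J'$ from $J$ by replacing $j_1$ with an independent uniform index, and let $y'=y(J')$. We claim that
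\begin{equation}\label{eq:stab}
\E\|y_0-y_0'\|^2\le\frac{\sigma^2}{N^2L^2}.
\end{equation}
Let $\Phi$ be the sum of the terms of $(N+1)\hat Q_J$ that do not involve position $1$. It is a $2L$-strongly convex function of $(y_k)_{k\ne1}$, and it is the same function for $J$ and $J'$. By optimality, there are $D_k\in\partial B_{j_kj_1}(y_k-y_1)$ with $(-D_k/N)_{k\ne1}\in\partial\Phi((y_k)_{k\ne1})$. Define $D_k'$ likewise for $J'$. Strong monotonicity of $\partial\Phi$ yields
\[
4L^2\sum_{k\ne1}\|y_k-y_k'\|^2\le\frac1{N^2}\sum_{k\ne1}\|D_k-D_k'\|^2 .
\]
In both modes $\E\|D_k-D_k'\|^2\le4\sigma^2$. The $N$ terms on the left have equal expectations by symmetry. This proves \eqref{eq:stab}.

\medskip\noindent{\bf Two devices outside the sample.}
Let $I,I'$ be independent uniform indices, independent of the anchors $j_1,\dots,j_N$. Then
\[
\E Q(u)=\E\Big[\ip{q_I}{u_I}+2L\|u_I\|^2+\frac12B_{II'}(u_I-u_{I'})\Big].
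\]
The first two terms have the same expectations as in \eqref{eq:V}. For the third, consider the problem that contains both devices, and put $\tilde y=y(I,I',j_2,\dots,j_N)$. The tuples defining $u_I$ and $\tilde y_0$ differ only in position $1$. So do the tuples defining $u_{I'}$ and $\tilde y_1=y_0(I',I,j_2,\dots,j_N)$. Write $X=\tilde y_0-\tilde y_1$ and $Y=u_I-u_{I'}-X$. Two applications of \eqref{eq:stab}, together with \eqref{eq:V}, give
\begin{equation}\label{eq:gap}
(\E\|Y\|^2)^{1/2}\le\frac{2\sigma}{NL},\qquad \E Q(u)+V=\frac12\E\big[B_{II'}(X+Y)-B_{II'}(X)\big].
\end{equation}
In the plain mode $B_{II'}$ is $\lambda$-Lipschitz, so $\E Q(u)+V\le\lambda^2/(NL)$.

\medskip\noindent{\bf The effect of centering.}
In the tracking mode $B_{ij}(0)=0$ and $\nabla B_{ij}(0)=0$. Since $\hat Q_J(0)=0$ and $\nabla\hat Q_J(y)=0$,
\begin{align*}
V&=\E\big[\hat Q_J(0)-\hat Q_J(y)+\ip{\nabla\hat Q_J(y)}{y}\big]\\
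&=2L\,\E\|\tilde y_0\|^2+\frac12\E\big[B_{II'}(0)-B_{II'}(X)+\ip{\nabla B_{II'}(X)}{X}\big]\\
&\ge2L\,\E\|\tilde y_0\|^2+\frac{\sigma^2}{16L_g}-\frac\gamma2\E\|X\|^2\ \ge\ \frac{\sigma^2}{16L_g}.
\end{align*}
Here we used \eqref{eq:coco}, then $\E\|X\|^2\le4\E\|\tilde y_0\|^2$ and $\gamma\le L$. By \eqref{eq:gap}, the smoothness of $B_{II'}$, the Cauchy--Schwarz inequality and $L_g/(NL)\le1/80$,
\[
\E Q(u)+V\le\frac{\sigma^2}{NL}+\frac{L_g\sigma^2}{N^2L^2}\le16V\Big(\frac1{80}+\frac1{6400}\Big)\le\frac V4 .
\]
Finally, the last expectation in the lemma equals
\[
\E\|\nabla B_{II'}(X+Y)\|^2\le\Big(\sigma+\frac{2L_g\sigma}{NL}\Big)^2\le\Big(\frac{41}{40}\Big)^2 16L_gV\le17L_gV.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:descent}}
\begin{proof}
By antisymmetry, $\frac1{2m}\sum_{i,j}\ip{c_{ij}}{w_i-w_j}=\sum_i\ip{\bar c_i}{w_i}$. Hence $Q(w)=Q^\circ(w)+\ip ew/m$, where
\[
mQ^\circ(w)=\ip{\nabla f(\omega)}{w}+2L\|w\|^2+\Pi(\omega+w)-\Pi(\omega).
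\]
Smoothness of $f$ gives
\[
\frac{F_\xi(\omega+u)-F_\xi(\omega)}m\le Q^\circ(u)-\frac{3L}2|u|^2\le Q(u)+|e||u|-\frac{3L}2|u|^2\le Q(u)+\frac{|e|^2}{6L}.
\]
The minimizer of $Q^\circ$ is $w^\circ=\mathcal P(\omega)-\omega$. By strong convexity, $-Q^\circ(w^\circ)\ge\frac{3L}2|w^\circ|^2$. Thus
\[
V\ge-Q(w^\circ)\ge\frac{3L}2|w^\circ|^2-|e||w^\circ|\ge L|w^\circ|^2-\frac{|e|^2}{2L}.
\]
The second claim now follows from \eqref{eq:res}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:track}}
\begin{proof}
Sums over $t$ run over $0\le t<T$. Put
\[
E_t=\E|e^t|^2,\qquad d_t=\E\frac1{m^2}\sum_{i,j}\|c_{ij}^{t+1}-c_{ij}^t\|^2,\qquad W_t=\E\frac1{m^2}\sum_{i,j}\|c_{ij}^t-\tau_{ij}^t\|^2 .
\]
Then $E_0=W_0=0$. Since $N\ge80\kappa$, Lemma \ref{lem:anchor} gives $d_t\le17\kappa L\,\E V_t$.

Condition on everything that precedes the second draw of step $t$. This fixes $c^{t+1}$, $c^t$, $\tau^t$ and $h^t$. By \eqref{eq:track}, $e_i^{t+1}$ has conditional mean $(1-\beta)e_i^t$. Its conditional variance is at most $\frac1{Nm}\sum_j\|c^{t+1}_{ij}-c^t_{ij}+\beta(c^t_{ij}-\tau^t_{ij})\|^2$. Therefore $E_{t+1}\le(1-\beta)E_t+\frac2N(d_t+\beta^2W_t)$, and summing gives
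\begin{equation}\label{eq:sumE}
\sum_tE_t\le\frac{2(N+n)}{N^2}\sum_td_t+\frac2{N+n}\sum_tW_t .
\end{equation}
If $n<m$, the bound $W_t\le4\lambda^2$ shows that the last term is at most $Z$.

Let $n=m$. A given device appears in the draw with probability $\pi=1-(1-1/m)^N\ge N/(N+m)$. Hence
\[
\sqrt{W_{t+1}}\le\sqrt{1-\pi}\,\big(\sqrt{W_t}+\sqrt{d_t}\big)\le(1-\pi/2)\sqrt{W_t}+\sqrt{d_t}.
\]
Convexity of the square gives $W_{t+1}\le(1-\pi/2)W_t+2d_t/\pi$, so $\sum_tW_t\le4\pi^{-2}\sum_td_t$. The last term of \eqref{eq:sumE} is then at most $8(N+n)N^{-2}\sum_td_t$.

In both cases $\sum_tE_t\le170\kappa(N+n)N^{-2}L\sum_t\E V_t+Z$. It remains to note that $170\kappa(N+n)/N^2\le170(\frac1{80}+\frac1{6400})\le3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
(a) Sum the first inequality of Lemma \ref{lem:descent} over $t$, and apply Lemmas \ref{lem:anchor} and \ref{lem:track}:
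\[
\frac34\sum_t\E V_t\le\frac\Delta m+\frac1{6L}\sum_t\E|e^t|^2\le\frac\Delta m+\frac12\sum_t\E V_t+\frac Z{6L}.
\]
Thus $\sum_t\E V_t\le4\Delta/m+2Z/(3L)$. The second inequality of Lemma \ref{lem:descent} and Lemma \ref{lem:track} give
\[
\E\res(\hat\omega)^2\le\frac mT\Big(\frac{125}2L\sum_t\E V_t+\frac{25}2Z\Big)\le\frac{250L\Delta}T+\frac{440\,m\lambda^2}n\mathbf 1_{\{n<m\}}\le\varepsilon^2 .
\]

(b) Here $e^t=0$. The same summation gives $\sum_t\E V_t\le\Delta/m+T\lambda^2/(nL)$. Hence
\[
\E\res(\hat\omega)^2\le\frac{25L\Delta}T+\frac{25\,m\lambda^2}n\le\varepsilon^2.
\]
In cases (a) and (b) the method makes at most $2T$ draws of size $N\le81N_*$ and one sweep. Lemma \ref{lem:draw} gives \eqref{eq:main}.

(c) Apply Proposition \ref{pro:bc}, and note that $K\le1+T/\hat p\le1+Tm/S$ and $N_*=m$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
We divide the devices into distant groups, each just large enough for the penalty to hold it together. Every group has its own chain, and each link of the chain requires uploads from many members. Throughout, $L=L_f$ and $\kappa=\lambda/(\xi L)$.

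\subsection{Notations and preparation}
Let $r\ge16$ and $M\ge1$ be integers. For $y\in\R^r$ and $\ell\in[r]$, put
\[
w(y)=\sqrt{1+\|y\|^2},\qquad\alpha_\ell(y)=\frac{\sqrt r\,y_\ell}{w(y)},\qquad\alpha(y)=\frac1r\sum_{\ell=1}^r\alpha_\ell(y).
\]
If $y$ has at most $k$ nonzero entries, then $|\alpha(y)|\le\sqrt{k/r}$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $x=(x_1,\dots,x_M)\in(\R^r)^M$, define
\[
H_\ell(x)=-\sum_{t=1}^M\Psi(\alpha(x_{t-1}))\,\big(2+\alpha_\ell(x_t)\big),\qquad H=\frac1r\sum_{\ell=1}^rH_\ell,
\]
where the factor $\Psi(\alpha(x_0))$ is read as $1$. Each $H_\ell$ is bounded. Moreover $H\ge-3M$, $H_\ell(0)=-2$ and $\|\nabla H_\ell(0)\|=\sqrt r$.

The map $y\mapsto y/w(y)$ and its first two derivatives are bounded uniformly in $r$. So every summand of $H_\ell$ has gradient and Hessian of norm $\mathcal O(\sqrt r)$. Summands whose indices have the same parity involve disjoint blocks. Hence, for a universal $C\ge1$,
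\begin{equation}\label{eq:Hbounds}
\|\nabla H_\ell\|\le C\sqrt{rM},\qquad\|\nabla^2H_\ell\|+\tfrac14\le C\sqrt r .
\end{equation}

\begin{lemma}\label{lem:chain}
If $x_M=0$, then $\|\nabla H(x)+x/4\|\ge1/16$.
\end{lemma}
\begin{proof}
Let $t$ be the first index with $\alpha(x_t)<1/2$. Write $y=x_t$, $w=w(y)$ and $\alpha=\alpha(y)$. Block $t$ of $-\nabla H(x)-x/4$ equals $c\nabla\alpha(y)-y/4$, where $c=1+\Psi'(\alpha)(2+\alpha(x_{t+1}))\ge1$ for $t<M$, and $c=1$ for $t=M$. Let $o=(1,\dots,1)/\sqrt r$. Then $\nabla\alpha(y)=(o-\alpha y/w)/w$, and
\[
\Big\langle c\nabla\alpha(y)-\frac y4,\ o-\frac yw\Big\rangle=\frac cw\Big(1-\alpha^2-\frac\alpha{w^2}\Big)+\frac14\Big((1-\alpha)w-\frac1w\Big).
\]
If $|\alpha|\le1/2$, the right side is at least $\frac1{4w}+\frac w8-\frac1{4w}\ge\frac18$. If $\alpha<-1/2$, its first term is nonnegative and its second is at least $\frac18$. Since $\|o-y/w\|\le2$, the lemma follows.
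\end{proof}

\noindent{\bf The instance.}
Let $b$ be a multiple of $r$ with $m/\kappa\le b\le m$. Form $\Gamma=\lfloor m/b\rfloor$ groups of $b$ devices, so that $\Gamma b\ge m/2$. Each group has $b/r$ devices of every type $\ell\in[r]$. The remaining devices are called singletons.

Let $d=1+\Gamma rM$. One coordinate serves as an address, and each group owns a separate copy of $(\R^r)^M$, called its chain. The starting models $\omega_i^0$ are supported on the address coordinate. They agree within each group, and are otherwise far apart, as specified in the proof of Lemma \ref{lem:local}. Put
\[
A=\frac L{2C\sqrt r},\qquad s=\frac{100\,\varepsilon}{A\sqrt m},\qquad M=\Big\lfloor\frac\Delta{4mAs^2}\Big\rfloor=\Big\lfloor\frac{A\Delta}{4\cdot10^4\varepsilon^2}\Big\rfloor .
\]
We take $\varepsilon$ small enough that $M\ge\sqrt r$. For a device $i$ of type $\ell$, let $x^{(i)}$ be the restriction of $x\in\R^d$ to the chain of its group, and set
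\[
\chi_i(x)=\frac A8\|x-\omega_i^0\|^2+As^2H_\ell(x^{(i)}/s).
\]
For a singleton, omit the second term. By \eqref{eq:Hbounds}, $\nabla\chi_i$ is $L/2$-Lipschitz.

If $\xi=0$, let $f_i=\chi_i$. If $\xi>0$, the devices of a group could lower the objective by spreading out, which would enlarge the initial gap. We cancel this gain with a sup-convolution. Let $\nu=b\lambda/(m\xi)\ge L$ and
\begin{equation}\label{eq:sup}
f_i(z)=\max_x\Big\{\chi_i(x)-\frac\nu2\|x-z\|^2\Big\}.
\end{equation}
The maximizer $X_i(z)$ is the fixed point of the $\frac12$-contraction $x\mapsto z+\nabla\chi_i(x)/\nu$. It is therefore $2$-Lipschitz in $z$, and
\begin{equation}\label{eq:gradf}
\nabla f_i(z)=\nu(X_i(z)-z)=\nabla\chi_i(X_i(z)).
\end{equation}
In both cases $\nabla f_i$ is $L$-Lipschitz and $f_i\ge\chi_i$. Thus $F_\xi$ is coercive, and Assumptions \ref{as:1} and \ref{as:2} hold. By \eqref{eq:Hbounds} and \eqref{eq:gradf}, with $\mu=\frac{A/4}{1-A/(4\nu)}\in[\frac A4,\frac A2]$ and $\nu=\infty$ if $\xi=0$,
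\begin{equation}\label{eq:conf}
\|\nabla f_i(z)-\mu(z-\omega_i^0)\|\le2CAs\sqrt{rM}\le C\sqrt{rA\Delta/m}\qquad\text{for all }z.
\end{equation}

\begin{lemma}\label{lem:local}
Let $\Delta$ and $\varepsilon$ be sufficiently small, and let $\res(\omega)\le2\varepsilon$. Then $\|\omega_i-\omega_j\|\le\xi$ if $i$ and $j$ are in the same group, and $\|\omega_i-\omega_j\|>a\lambda$ for all other pairs $i\ne j$.
\end{lemma}
\begin{proof}
Put $\eta=2\varepsilon+C\sqrt{rA\Delta/m}$. By \eqref{eq:subdiff} and \eqref{eq:conf}, there are $v_{ij}$ as in \eqref{eq:subdiff} and vectors $\eta_i$ with
\begin{equation}\label{eq:balance}
\mu(\omega_i-\omega_i^0)+\frac1m\sum_jv_{ij}=\eta_i,\qquad\|\eta_i\|\le\eta .
\end{equation}
Since $\|v_{ij}\|\le\lambda$, we get $\|\omega_i-\omega_i^0\|\le(\lambda+\eta)/\mu$. We place distinct starting models more than $a\lambda+2(\lambda+\eta)/\mu$ apart. This gives the second claim, and $v_{ij}=0$ for those pairs.

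Within a group, let $i$ be a device farthest from the common starting model. Average \eqref{eq:balance} over all devices located at $\omega_i$, so that their mutual terms cancel. For every other device $j$ of the group, $v_{ij}$ is a nonnegative multiple of $\omega_i-\omega_j$, and $\ip{\omega_i-\omega_j}{\omega_i-\omega_i^0}\ge0$. Taking the inner product with $\omega_i-\omega_i^0$ gives $\|\omega_i-\omega_i^0\|\le\eta/\mu$. The group thus has diameter at most $8\eta/A$. If $\xi>0$, it suffices that $\eta\le A\xi/8$.

If $\xi=0$, require $\eta\le A\lambda/8$ and $\eta<\lambda/(2m)$. Then $\ip{v_{ij}}{\omega_i-\omega_j}=\lambda\|\omega_i-\omega_j\|$ within the group. Let $\bar\omega$ be the group mean. Take the inner product of \eqref{eq:balance} with $\omega_i-\bar\omega$ and sum over the group:
\[
\frac\lambda{2m}\sum_{i,j}\|\omega_i-\omega_j\|\le\eta\sum_i\|\omega_i-\bar\omega\|\le\frac\eta b\sum_{i,j}\|\omega_i-\omega_j\| .
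\]
Hence all models of the group coincide.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We bound the initial gap, show that many chains must be completed, and count the rounds that this takes.

\medskip\noindent{\bf The initial gap.}
Let $\omega$ be a global minimizer of $F_\xi$. Lemma \ref{lem:local} applies to it. If $\xi>0$, then $\Pi(\omega)-\Pi(\omega^0)$ is the sum over groups of $\frac\nu2\sum_i\|\omega_i-\bar\omega\|^2$, where $\bar\omega$ is the group mean. By \eqref{eq:sup}, $f_i(\omega_i)+\frac\nu2\|\omega_i-\bar\omega\|^2\ge\chi_i(\bar\omega)$. If $\xi=0$, then $\Pi(\omega)=\Pi(\omega^0)$ and $f_i(\omega_i)=\chi_i(\bar\omega)$. The losses of singletons are nonnegative and $H\ge-3M$. So in both cases
\[
\inf F_\xi\ge\Pi(\omega^0)-3MmAs^2 .
\]
Since $\nu-L/2\ge L/2$, we also have
\[
f_i(\omega_i^0)\le\chi_i(\omega_i^0)+\frac{\|\nabla\chi_i(\omega_i^0)\|^2}L\le\frac{rA^2s^2}L\le\sqrt r\,As^2 .
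\]
The gap is therefore at most $mAs^2(3M+\sqrt r)\le4MmAs^2\le\Delta$.

\medskip\noindent{\bf Many chains must be completed.}
Let $\zeta\in\partial F_\xi(\omega)$ with $\|\zeta\|\le2\varepsilon$. Call a group \emph{unfinished} if block $M$ of its chain vanishes in the model of each of its members, and \emph{finished} otherwise. Consider an unfinished group, and let the sums below run over its members. By Lemma \ref{lem:local} and antisymmetry, $\sum_i\zeta_i=\sum_i\nabla f_i(\omega_i)$.

If $\xi=0$, then $\nabla f_i(\omega_i)=\nabla\chi_i(\bar\omega)$. If $\xi>0$, then \eqref{eq:gradf} gives
\[
\zeta_i=\nabla f_i(\omega_i)+\nu(\omega_i-\bar\omega)=\nu(X_i(\omega_i)-\bar\omega),
\]
and so $\|\nabla f_i(\omega_i)-\nabla\chi_i(\bar\omega)\|\le\frac L{2\nu}\|\zeta_i\|\le\frac12\|\zeta_i\|$. In both cases Lemma \ref{lem:chain} yields
\[
\frac{As}{16}\le\Big\|\frac1b\sum_i\nabla\chi_i(\bar\omega)\Big\|\le\frac3{2b}\sum_i\|\zeta_i\| .
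\]
The group thus contributes at least $b(As/24)^2$ to $\|\zeta\|^2$. If at least half of the groups were unfinished, we would have $\|\zeta\|^2\ge\frac m4(As/24)^2=(100\varepsilon/48)^2>4\varepsilon^2$, a contradiction. By Markov's inequality, $\res(\hat\omega)\le2\varepsilon$ with probability at least $3/4$. On this event more than $\Gamma/2$ groups are finished at $\hat\omega$.

\medskip\noindent{\bf Progress along a chain.}
Let $r_0=\lfloor r/16\rfloor$. A \emph{state} $(t,\mathcal B)$, with $\mathcal B\subseteq[r]$ and $|\mathcal B|\le r_0$, stands for all coordinates of blocks $1,\dots,t-1$ of a chain together with the coordinates $\mathcal B$ of block $t$. Let device $i$ have type $\ell\in\mathcal B$. Let $U$ be a set of coordinates that contains the address and meets the chain of $i$ in the state $(t,\mathcal B)$.

We claim that $\nabla f_i$ maps $\R^U$ into itself. On $\R^U$, the value of $\alpha$ is at most $1/4$ in block $t$ and is $0$ in later blocks. So $\Psi$ and $\Psi'$ vanish there. Also $\nabla\alpha_\ell(y)$ is supported on $\operatorname{supp}(y)\cup\{\ell\}$. Hence $\nabla\chi_i$ maps $\R^U$ into itself. The fixed-point iteration for $X_i(z)$ started at $z\in\R^U$ then stays in $\R^U$, which proves the claim. For the same reason, no device uncovers chain coordinates outside its own group.

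Start each group in the state $(1,\emptyset)$, and process the uploads one at a time. When a member of type $\ell$ uploads, move from $(t,\mathcal B)$ to $(t,\mathcal B\cup\{\ell\})$ if $|\mathcal B|<r_0$, and to $(t+1,\{\ell\})$ otherwise. By the claim and induction, the states after round $k$ cover all chain coordinates in $U_k$. The output of a member is covered after one further move. Each move raises $(t-1)r_0+|\mathcal B|$ by at most one, and block $M$ is touched only when this number exceeds $(M-1)r_0$. A finished group has therefore made at least $(M-1)r_0$ uploads.

The claim also limits the progress made in one round. If $U_k$ meets only the first $k$ blocks of a chain, then on that chain $\operatorname{cl}_i(U_k)$ is covered by $(k+1,\{\ell\})$ for a member $i$ of type $\ell$. By induction, a group can be finished after $K$ rounds only if $K\ge M-1$.

Combining the two counts, with probability at least $3/4$ the number of rounds satisfies
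\[
K\ge(M-1)\max\Big\{1,\frac{\Gamma r_0}{2S}\Big\},\qquad\text{where }M-1\gtrsim\frac{L\Delta}{\sqrt r\,\varepsilon^2}.
\]

\medskip\noindent{\bf Choice of the group size.}
First take $r=b=\max\{16,\lceil m/\kappa\rceil\}$. Then $\Gamma r_0\ge m/64$ and $m/\sqrt r\ge\frac14\min\{m,\sqrt{\kappa m}\}$. Hence
\[
\E K\gtrsim\frac{L\Delta}{\varepsilon^2}\cdot\frac{\min\{m,\sqrt{\kappa m}\}}S .
\]
Next take $r=16$ and $b=16\lfloor m/16\rfloor$, which is admissible because $b\ge m/2\ge m/\kappa$. This gives $\E K\gtrsim L\Delta/\varepsilon^2$. Let $\Delta_0$ be small enough for Lemma \ref{lem:local} under both choices, and use the instance with the larger bound.
\end{proof}

\end{document}
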